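# Placement Delivery Arrays Near the Maddah-Ali–Niesen Rate: Uniform Replication Costs Exponentially More Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A placement delivery array (PDA) describes a coded caching scheme. Cheng, Yan, Tang and Jiang proved that the PDA of Maddah-Ali and Niesen (MN) and its two conjugates are Pareto-optimal for rate and packet number. We study how far these three arrays can be shrunk when the coding gain may drop from $t+1$ to $t+1-\theta$. The ratio $\mu=t/n\in(0,1)$ is fixed, $n$ is large, and $\ln^5n/n\le\theta\le\theta_0(\mu)$.

For $n$ users and memory ratio $\mu$, the MN packet number $\binom nt$ can be divided by $\exp(\Theta(\theta n))$ and no more. For the conjugates, the number of users $\binom nt$ can be divided by at most $\exp(O(\theta n/\ln(1/\theta)))$. Our constructions match the order of this exponent when $\theta\le n^{-\alpha}$ for a fixed $\alpha>0$, and come within a factor $O(\ln(1/\theta))$ of it in the whole range. Consequently, for each small fixed $\theta$, PDAs that store every packet at the same number of users need exponentially more packets than general PDAs.

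**Index Terms.** Coded caching, placement delivery array, packet number, conjugate, lower bound, Pareto-optimal.

## I. Introduction

In a coded caching system, a server with $N$ files broadcasts to $K$ users, each of which can store $M$ files. Every file is split into $F$ packets. A good scheme has a small broadcast rate $R$ and a small packet number $F$. The scheme of Maddah-Ali and Niesen [1] has coding gain $KM/N+1$, but its packet number is exponential in $K$.

Yan et al. [2] introduced PDAs to study this tradeoff. Cheng, Yan, Tang and Jiang [3] observed that the roles of rows, columns and integers in a PDA can be permuted. From the MN PDA with $n$ users and $\binom nt$ packets they obtained two conjugate arrays $\mathbf P_1$ and $\mathbf P_2$, each with $\binom nt$ users. They proved that all three are Pareto-optimal and asked for the tradeoff at other parameters.

Several results concern larger losses of gain. The partition PDA [2] and the Cartesian products of [4] save an exponential factor in $F$ at the price of a whole unit of gain. Further savings at higher rates come from hypergraphs [5] and Ruzsa–Szemerédi graphs [6]. On the converse side, [7] gives a bound that is evaluated for particular placements. In the language of induced matchings, Fox, Huang and Sudakov [8] and Jin et al. [9] studied memory ratio $1/2$ and a loss of one unit, where [9] gives $F\ge 2^{K/2-2}$.

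In this paper we consider a loss of only a fraction $\theta$ of one unit, which describes the neighbourhood of the three optimal arrays. Let $e^{\sigma_F}$ be the largest possible reduction factor for the packet number of the MN PDA. Let $e^{\sigma_K}$ be the largest possible reduction factor for the number of users of $\mathbf P_2$; this quantity also governs $\mathbf P_1$. Since $\mathbf P_2$ is the transpose of the MN PDA, one might expect the two savings to agree. We prove that, for fixed $\mu=t/n$, large $n$ and $\ln^5n/n\le\theta\le\theta_0(\mu)$,

$$\sigma_F=\Theta(\theta n),\qquad \Omega\!\left(\frac{\theta n}{\min\{\ln n,\ \ln^2(1/\theta)\}}\right)\le\sigma_K\le O\!\left(\frac{\theta n}{\ln(1/\theta)}\right).\tag{1}$$

Thus $\sigma_K=\Theta(\theta n/\ln n)$ when also $\theta\le n^{-\alpha}$ for a fixed $\alpha>0$. For fixed $\theta$, the two bounds on $\sigma_K$ differ by a factor $\ln(1/\theta)$, which we do not remove. The main points of (1) are the upper bound on $\sigma_K$, the construction that attains it for polynomially small $\theta$, and the construction showing that $\sigma_F$ exceeds it.

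Section II fixes the notation. Section III proves two lower bounds on the number of rows. Section IV introduces weighted arrays, and Section V gives three constructions. Section VI compares the results with those of [3], and Section VII concludes.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, $A+k=A\cup\{k\}$ and $A-k=A\setminus\{k\}$. A rational number $\mu\in(0,1)$ is fixed, $n$ is sufficiently large, and $t=\mu n$ is an integer. Implicit constants depend only on $\mu$. The binary entropy function $H$ is in nats, so that
$$e^{nH(\mu)}/(n+1)\le\binom nt\le e^{nH(\mu)}.$$

### A. Placement delivery arrays

**Definition 1** ([2]). An array of stars and integers is *admissible* if any two entries holding the same integer lie in different rows and columns, and the other two corners of the rectangle they span are stars. A $(K,F,Z,S)$ *PDA* is an admissible $F\times K$ array with $S$ distinct integers and $Z$ stars in each column.

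The *gain* $g$ of an admissible array is its number of integer entries divided by its number of distinct integers. By [2], a PDA gives a scheme with $M/N=Z/F$ and $R=S/F=K(1-M/N)/g$.

The *star set* of a row is the set of columns in which it has a star. The *column set* of an integer is the set of columns in which it occurs.

**Lemma 1.** An array is admissible if and only if no integer is repeated in a column and each integer can be given a set $C$ with the following property: whenever the integer occurs in column $k$ of a row with star set $A$, we have $C\setminus A=\{k\}$.

*Proof.* In an admissible array, take $C$ to be the column set. Conversely, suppose an integer occurs in columns $k\ne k'$, in rows with star sets $A$ and $A'$ respectively. Then $k'\in C-k\subseteq A$, and likewise $k\in A'$. The rows differ because $k\notin A$. ∎

**Lemma 2** ([3, Section IV]). The transpose of an admissible array is admissible. Exchanging the roles of rows and integers turns a $(K,F,Z,S)$ PDA into a $(K,S,S-F+Z,F')$ PDA, where $F'\le F$ is the number of rows containing an integer.

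**Example 1.** Index the rows by the $t$-subsets $A$ of $[n]$, and put the integer indexed by $A+k$ in column $k\notin A$. This is the MN PDA, of gain $t+1$. Its transpose is the $\big(\binom nt,n,t,\binom n{t+1}\big)$ PDA $\mathbf P_2$. Exchanging rows and integers in $\mathbf P_2$ gives $\mathbf P_1$, up to a renaming of the parameters in [3].

### B. The two savings

**Definition 2.** Let $F^*(n,\theta)$ be the least $F$ for which an $(n,F,\mu F,S)$ PDA of gain at least $t+1-\theta$ exists. Let $K^*(n,\theta)$ be the least $K$ for which a $(K,n,t,S)$ PDA of gain at least $t+1-\theta$ exists. Put
$$\sigma_F=\ln\frac{\binom nt}{F^*(n,\theta)},\qquad \sigma_K=\ln\frac{\binom nt}{K^*(n,\theta)}.$$

Call an admissible array with $n$ columns *uniform* if every row has exactly $t$ stars. By transposition, $K^*(n,\theta)$ is the least number of rows of a uniform array of gain at least $t+1-\theta$. In Sections III–V all arrays therefore have column set $[n]$, and $F$ denotes the number of rows.

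Put $R_0=(n-t)/(t+1)$. An array whose rows have $t$ stars on average has gain at least $t+1-\theta$ provided that
$$\frac SF\le R_0+\frac{R_0\theta}{t+1}.\tag{2}$$
The last term has order $\theta/n$.

## III. Lower Bounds on the Number of Rows

### A. The first lower bound

The first bound applies to all PDAs. Its proof starts from the count in [3, Theorem 3] and then exposes the columns in a random order, as in [9].

**Theorem 1.** For $0<\theta\le1$, we have $\sigma_F=O(\theta n+\ln n)$.

*Proof.* Take an $(n,F,\mu F,S)$ PDA of gain $g\ge t+1-\theta$. It has $E=(n-t)F=gS$ integer entries. Let $V_1$ and $V_2$ be the variances of the sizes of the star sets and of the column sets.

An entry with star set $A$ and column set $C$ satisfies $|A\setminus C|=|A|+1-|C|$. Summing over the entries gives
$$\sum_{\rm entries}|A\setminus C|+FV_1+SV_2=E(t+1-g)\le\theta nF.\tag{3}$$
In particular $t\le g\le t+1$. Let $E_k$ count the entries of column $k$ with $C\ne A+k$. Then $\sum_kE_k\le\theta nF$.

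Choose $X$ uniformly from the $F+S$ star sets and column sets, counted with multiplicity. Let $I$ indicate that $X$ came from a row. By (3),
$$\big|\mathbb E|X|-t\big|\le1,\qquad \mathbb E(|X|-t)^2\le\theta n+1.$$

For $k\notin B\subseteq[n]$, put $p_k=\Pr(k\in X\mid X\cap B)$ and $\pi=\mathbb E(I\mid X\cap B)$. If $\varphi$ depends only on $X\cap B$ and $|\varphi|\le1$, then
$$(F+S)\,\mathbb E[(p_k-\pi)\varphi]=\sum_{C\ni k}\varphi(C)-\sum_{A\not\ni k}\varphi(A)\le2E_k.$$
Indeed, the entries of column $k$ pair the terms of the two sums, and pairs with $C=A+k$ cancel. Hence $\mathbb E|p_k-\pi|\le2E_k/F$.

Now take a uniformly random $i$-set $B$ and a uniformly random $k\notin B$. Let $\bar p$ be the average of $p_k$ over $k\notin B$. The mean minimizes the squared deviation, so
$$\mathbb E(p_k-\bar p)^2\le\mathbb E(p_k-\pi)^2\le2\theta.$$
Also $\bar p$ is the conditional expectation of $|X\setminus B|/(n-i)$. Jensen's inequality and the hypergeometric variance give
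$$\mathbb E(p_k-\mu)^2=\mathbb E(p_k-\bar p)^2+\mathbb E(\bar p-\mu)^2\le2\theta+\frac1{n-i}+\frac{\theta n+1}{n^2}.$$

The relative entropy of Bernoulli($p$) with respect to Bernoulli($\mu$) is at most $(p-\mu)^2/(\mu(1-\mu))$. By the chain rule in a random order, the relative entropy of $X$ with respect to the product measure of density $\mu$ is $O(\theta n+\ln n)$. So $X$ has entropy at least $nH(\mu)-O(\theta n+\ln n)$. This entropy is at most $\ln(F+S)=\ln F+O(1)$. ∎

### B. The second lower bound

For uniform arrays the exponent improves by a logarithmic factor. We reveal the elements of a random set one at a time, a device used for Kruskal–Katona problems in [10]. The idea is that integers with almost full gain cannot bias this process much, while the other integers must be rare.

**Theorem 2.** For $0<\theta\le1/8$, we have $\sigma_K=O\big(\theta n/\ln(1/\theta)+\ln n\big)$.

*Proof.* Take a uniform array with $F$ rows and gain at least $t+1-\theta$. Put $h=n-t$ and $L=\ln(1/\theta)$. The *loss* of an integer with column set $C$ is $j=t+1-|C|\ge0$. The average loss is at most $\theta$. If $S_j$ integers have loss $j$, then $S_0\ge S/2$ and
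$$\sum_j jS_j\le2\theta S_0.\tag{4}$$

*Step 1: two identities.* Let $B\subseteq[n]$ have size $i\le h-1$. We use the following counts.

- $F(B)$ is the number of rows whose star set avoids $B$.
- $S_j(B)$ is the number of integers of loss $j$ whose column set avoids $B$.
- For $k\notin B$, $E_{k,j}(B)$ is the number of entries of loss $j$ in column $k$ of the rows counted by $F(B)$.

Since $C\subseteq A+k$ and a column has no repeated integer, $E_{k,j}(B)\le S_j(B)$. Put $T(B)=F(B)+S_0(B)$. When $S_0(B)>0$, put
$$a_k=\frac{\sum_{j\ge1}E_{k,j}(B)}{S_0(B)},\qquad \bar a=\frac{\sum_{k\notin B}a_k}{n+1-i}.$$

An entry of loss zero has $C=A+k$, so $E_{k,0}(B)=S_0(B)-S_0(B+k)$. Also $F(B+k)=\sum_{j\ge0}E_{k,j}(B)$. Therefore
$$T(B+k)=S_0(B)(1+a_k).\tag{5}$$
The sum of the left side over $k\notin B$ is $(h-i)F(B)+(h-1-i)S_0(B)$. Hence
$$(h-i)\,T(B)=(n+1-i)\,S_0(B)(1+\bar a).\tag{6}$$

*Step 2: a random chain.* Choose an integer of loss zero uniformly. List the $h-1$ columns outside its column set in a uniformly random order $k_1,\dots,k_{h-1}$, and put $B_i=\{k_1,\dots,k_i\}$. For $i\le h-2$, applying (6) at $B_i+k$ and then (5) gives
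$$\Pr(k_{i+1}=k\mid k_1,\dots,k_i)=\frac{S_0(B_i+k)}{(h-1-i)S_0(B_i)}\le\frac{1+a_k}{n-i}.\tag{7}$$
Here and below, $a_k$ and $\bar a$ are evaluated at $B_i$.

Put $G_i=(1+a_{k_{i+1}})/(1+\bar a)$ and $G=\prod_{i=0}^{h-2}G_i$. Dividing (5) by (6) and telescoping gives
$$1\le T(B_{h-1})=T(\emptyset)\,G\prod_{i=0}^{h-2}\frac{h-i}{n+1-i}=T(\emptyset)\,G\,\frac{t+2}{\binom{n+1}{t+1}}.$$
Since $(t+1)S_0\le hF$, we have $T(\emptyset)\le F(n+1)/(t+1)$. So every outcome satisfies
$$F\ge\frac{1}{(t+2)G}\binom nt.\tag{8}$$
It remains to find one outcome with $\ln G\le O(\theta n/L+1)$.

*Step 3: integers of positive loss stay rare.* Suppose $v(B)$ counts the members containing $B$ in a multiset of $(h-1+j)$-sets. Then $\sum_{k\notin B}v(B+k)=(h-1+j-i)v(B)$. By the equality in (7), $v(B_i)/(\lambda_{i,j}S_0(B_i))$ is a nonnegative supermartingale, where
$$\lambda_{i,j}=\frac{\binom{h-1+j}{i}}{\binom{h-1}{i}}\le\Big(\frac h{h-i}\Big)^j.$$

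We apply this to the complements of the column sets of loss $j$. We also apply it to the $(h-1)$-sets $[n]\setminus(A+k)$ belonging to the entries of loss $j$. It follows that
$$W_i=\sum_{j\ge1}\frac j{S_0(B_i)}\left(\frac{S_j(B_i)}{\lambda_{i,j}}+\frac1{t+1}\sum_{k\notin B_i}E_{k,j}(B_i)\right)$$
is a nonnegative supermartingale. By (4), $W_0\le4\theta$. The maximal inequality shows that the event $\mathcal E=\{W_i\le8\theta\text{ for all }i\}$ has probability at least $1/2$.

*Step 4: one step of the chain.* Suppose $W_i\le8\theta$, and put $u=(h-i)/h$. Then $\bar a\le8\theta\le1$, and (6) gives $a_k\le T(B_i)/S_0(B_i)=O(1/u)$.

Split each $a_k$ at the loss $J=L/(4\ln(2/u))$.

- The part with $j\le J$ is at most $8\theta u^{-J}\le8\theta^{3/4}$ for every $k$, because $E_{k,j}(B_i)\le S_j(B_i)$.
- The part with $j>J$ has average at most $8\theta/J$ over $k\notin B_i$.

Consequently
$$D_i:=\frac1{n-i}\sum_{k\notin B_i}a_k^{3/2}=O\Big(\theta^{9/8}+\frac\theta{J\sqrt u}\Big)=O\Big(\frac{\theta\ln(2/u)}{L\sqrt u}\Big).$$

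For $a\ge0$ we have $(1+a)(\sqrt{1+a}-1)\le a/2+a^{3/2}$. For $0\le a\le1$ we have $1+a/2\le\sqrt{1+a}+a^{3/2}$. Also $\bar a^{3/2}\le D_i$ by convexity. With (7), these facts give
$$\mathbb E\big[\sqrt{1+a_{k_{i+1}}}\ \big|\ k_1,\dots,k_i\big]\le1+\frac{\bar a}2+D_i+O(1/n)\le\sqrt{1+\bar a}+2D_i+O(1/n).$$
Thus, whenever $W_i\le8\theta$, the conditional expectation of $\sqrt{G_i}$ is at most $1+\gamma_i$, for a deterministic
$$\gamma_i=O\Big(\frac{\theta\ln(2/u)}{L\sqrt u}+\frac1n\Big).$$

The function $u^{-1/2}\ln(2/u)$ is decreasing and integrable on $(0,1]$, so $\sum_i\gamma_i=O(\theta n/L+1)$. Successive conditioning gives $\mathbb E[\sqrt G\,1_{\mathcal E}]\le\prod_i(1+\gamma_i)$. Some outcome therefore has $\sqrt G\le2\prod_i(1+\gamma_i)$, and (8) completes the proof. ∎

## IV. Weighted Arrays

Our constructions use each star set many times. The following notion lets us count only the distinct star sets.

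**Definition 3.** A *weighted array of width $w$* consists of nonnegative numbers $x(A)$, $y(C)$ and $f(A,C)$, for $A,C\subseteq[n]$, with $x$ not identically zero. We require that $f(A,C)>0$ only if $|C\setminus A|=1$ and $|A\setminus C|\le w$, and that
$$\sum_{C:\,C\setminus A=\{k\}}f(A,C)=x(A)\quad(k\notin A),\qquad\sum_{A:\,C\setminus A=\{k\}}f(A,C)\le y(C)\quad(k\in C).$$
Its *rate* is $\rho=\sum y/\sum x$. We call $f$ the *flow*.

After scaling so that $\sum x=1$, we regard $x$ as a probability distribution. Convex combinations of such weighted arrays are again weighted arrays.

**Lemma 3.** Suppose a weighted array has width $w$ and rate $\rho=O(1)$, and a family $\mathcal A$ has probability at least $1-n^{-5}$. Then there is an admissible array with at most $|\mathcal A|n^{w+6}$ rows, all with star sets in $\mathcal A$, such that $S/F\le\rho+O(n^{-5})$. Its average number of stars per row is $\mathbb E|A|+O(n^{-4})$.

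*Proof.* Put $\Lambda=|\mathcal A|n^{w+6}$. For each $A\in\mathcal A$ take $\lfloor\Lambda x(A)\rfloor$ rows with star set $A$. Then $(1-2n^{-5})\Lambda\le F\le\Lambda$, and the claim about the average follows.

In column $k\notin A$, distribute these rows among the sets $C$ with $C\setminus A=\{k\}$, sending at most $\lceil\Lambda f(A,C)\rceil$ to $C$. In each column, $C$ receives at most $\Lambda y(C)+d(C)$ entries, where $d(C)$ counts the $A\in\mathcal A$ with $f(A,C)>0$.

Give $C$ just enough integers of its own to avoid repetition in a column. The array is admissible by Lemma 1. Since $\sum_Cd(C)\le|\mathcal A|n^{w+1}$, we have $S\le\Lambda(\rho+n^{-5})$. ∎

We also need a counting estimate. Fix $m$ disjoint *blocks* of size $w$ in $[n]$, and call a set *block-free* if it contains none of them. Under the product measure of density $\mu$, the block-free sets have total probability $(1-\mu^w)^m$. Hence
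$$\#\{A\text{ block-free}:\ \big||A|-t\big|\le a\}\le(n+1)\binom nt\exp\big(-m\mu^w+O(a)\big).\tag{9}$$

## V. Three Classes of PDAs

Throughout this section, $\theta_0=\theta_0(\mu)>0$ is sufficiently small and
$$\ln^5n/n\le\theta\le\theta_0.\tag{10}$$
In each proof, $\gamma>0$ is a sufficiently small constant depending only on $\mu$.

### A. The first class

Here a small fraction of the users are grouped into blocks of constant size. No packet is stored by a whole block, and the number of users storing a packet is allowed to fluctuate.

**Theorem 3.** Under (10), $\sigma_F=\Omega(\theta n)$.

*Proof.* Fix an integer $w\ge2$ with $p:=\mu w/(w-1)<1$. Take $m=\lfloor\gamma\theta n\rfloor$ disjoint blocks $Q_1,\dots,Q_m$ of size $w$. Let $Q_0$ consist of the remaining $n_0\ge n/2$ columns.

*Step 1: the weights.* Put $G(r,c)=\binom rcw^c(w-1)^{-r}$ for integers $0\le c\le r$, and $G(r,c)=0$ otherwise. For $c\ge1$ and every integer $r$, Pascal's rule gives
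$$wG(r,c-1)+G(r,c)=(w-1)G(r+1,c).\tag{11}$$

Let $u$ be an integer to be chosen. For a set $A$ write
$$r(A)=u-|A\cap Q_0|,\qquad c(A)=|A\setminus Q_0|,\qquad \omega(A)=\prod_{i=1}^m\big(w-|A\cap Q_i|\big).$$
Define
$$x(A)=\omega(A)\,G(r(A),c(A)),\qquad y(C)=\omega(C)\,G(r(C)+1,c(C)),$$
except that $y(\emptyset)=0$. Only block-free sets have positive weight.

For $k\in Q_0\setminus A$, put $f(A,A+k)=x(A)$, which equals $y(A+k)$. For $k\in Q_i\setminus A$ with $i\ge1$ and $s=|A\cap Q_i|$, put
$$f(A,A+k)=\frac{w(w-s-1)\,x(A)}{(w-1)(w-s)},\qquad f(A,A+k-j)=\frac{x(A)}{(w-1)(w-s)}\quad(j\in A\cap Q_i).$$
These flows sum to $x(A)$, because $w(w-s-1)+s=(w-1)(w-s)$.

Now let $k\in C\cap Q_i$, and write $r=r(C)$, $c=c(C)$. In column $k$, the set $C$ receives $\omega(C)\,wG(r,c-1)/(w-1)$ from $C-k$. It receives $\omega(C)\,G(r,c)/(w-1)$ in total from the sets $C-k+j$ with $j\in Q_i\setminus C$. By (11) the sum is $y(C)$. We have therefore defined a weighted array of width 1, in which every $C$ receives exactly $y(C)$ in each of its columns.

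*Step 2: the size of a star set.* Since $\sum_s\binom ws(w-s)z^s=w(1+z)^{w-1}$, the total $x$-weight of a pair $(r,c)$ is
$$\binom{n_0}{u-r}\,w^m\binom{m(w-1)}c\,G(r,c).$$
Define $\pi\in(0,1)$ by $1-\pi=\mu/((1-\mu)(w-1))$. Then $\frac p{1-p}\cdot\frac\pi{1-\pi}=w$. Let $\beta$ be the probability mass function of Binomial$(n_0,\mu)$. The displayed weight is proportional to $\beta(u-r)P_0(r,c)$, where
$$P_0(r,c)=\binom{m(w-1)}cp^c(1-p)^{m(w-1)-c}\cdot\binom rc\pi^{c+1}(1-\pi)^{r-c}.$$

Under $P_0$, the variable $c$ is binomial with mean $\mu mw$, and $r+1$ is a sum of $c+1$ independent geometric variables. Each of $r$ and $c$ is thus a sum of $O(m)$ independent variables with exponential tails. Each has variance $O(m)$, and deviates from its mean by more than $m^{3/4}$ with probability $e^{-\Omega(\sqrt m)}$.

Let $r_0$ be the mean of $r$ under $P_0$, and put $\delta=u-r_0-\mu n_0$. Multiplying ratios of consecutive binomial probabilities gives, for every integer $a$,
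$$\frac{\beta(a)}{\max\beta}\ge1-O\Big(\frac{1+(a-\mu n_0)^2}n\Big).$$
Suppose $|\delta|\le\lambda\sqrt m$ for a constant $\lambda$. If $\gamma$ is small in terms of $\lambda$ and $\mu$, the $P_0$-mean of $\beta(u-r)/\max\beta$ is at least $1/2$. The true law of $(r,c)$ is then at most $2P_0$. Since
$$|A|-t=\delta-(r-r_0)+(c-\mu mw),$$
we get $\big|\mathbb E|A|-t-\delta\big|\le\lambda_0\sqrt m$, where $\lambda_0$ does not depend on $\lambda$.

Take $\lambda=\lambda_0+2$. The largest permitted $u$ gives $\mathbb E|A|\ge t+1$, and the smallest gives $\mathbb E|A|\le t-1$. A convex combination of these two normalized weighted arrays satisfies
$$\mathbb E|A|=t-n^{-2},\qquad\mathbb E(|A|-t)^2=O(m),\qquad\Pr\big(\big||A|-t\big|>3m^{3/4}\big)\le n^{-5}.\tag{12}$$

*Step 3: the rate.* By Step 1, $\rho=\sum_{A,C}f(A,C)/|C|$. Every flow has $|C|=|A|+1$, except that $|C|=|A|$ can occur in the $mw$ block columns. By (12),
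$$\rho\le\mathbb E\,\frac{n-|A|}{|A|+1}+O(m/n^2).$$
Moreover,
$$\frac{n-|A|}{|A|+1}=R_0-\frac{(n+1)(|A|-t)}{(t+1)^2}+\frac{(n+1)(|A|-t)^2}{(t+1)^2(|A|+1)}.$$
Using (12) again gives $\rho\le R_0+O(m/n^2)=R_0+O(\gamma\theta/n)$.

Apply Lemma 3 to the block-free sets with $\big||A|-t\big|\le3m^{3/4}$. By (9), the resulting array has $F_0\le\binom nte^{-\Omega(m)}$ rows. It satisfies (2), and its rows have at most $t$ stars on average.

Stack its $n$ cyclic column shifts, using disjoint sets of integers. Each column now has at most $tF_0$ stars among $nF_0$ rows. Replace integers by stars until each column has exactly $tF_0$ stars. The result is a PDA with memory ratio $\mu$ that satisfies (2). ∎

### B. The second class

The next class is uniform. Each row is forbidden to have stars in several pairs of sets. Either set of a pair can easily be found by chance among the non-star columns of a row, but the whole pair cannot. This makes the rows rare, while one integer can still serve almost $t$ columns.

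**Theorem 4.** Under (10), $\sigma_K=\Omega(\theta n/\ln n)$.

*Proof.* Fix an integer $z$ with $q:=(1-\mu)^z\le10^{-9}$, and put
$$b=\lceil2/q\rceil,\quad\ell=\lceil\ln n\rceil,\quad s=\ell z,\quad w=\ell bz,\quad U=10^{4\ell},\quad r=\lfloor\gamma\theta n/\ell^2\rfloor.$$
Then $rs=o(n)$, $w^2=o(n)$ and $U\ge4n^58^\ell$.

A *table* is an $\ell\times b$ array of pairwise disjoint $z$-subsets of $[n]$, called cells. We also regard a table as the $w$-set of its elements. For $v\in[b]^\ell$, let $T(v)$ be the union of the cells $(i,v_i)$ of the table $T$. Choose tables $T_1,\dots,T_U$ independently and uniformly.

*Step 1: the array.* A row is indexed by a $t$-set $A$, which is its star set, together with a list of $r$ triples $(\alpha,\beta,v)\in[U]^2\times[b]^\ell$. We impose three conditions.

1. The $2r$ table indices are distinct.
2. In each triple, the tables $T_\alpha$ and $T_\beta$ are disjoint.
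3. The $2r$ sets $T_\alpha(v),T_\beta(v)$ and the set $A$ are pairwise disjoint.

Call the $2rs$ columns in these $2r$ sets *frozen* for the row. In an unfrozen column $k\notin A$, put the integer indexed by $A+k$ and the same list. Each such integer occurs exactly $t+1$ times.

Suppose instead that $k\in T_\alpha(v)$ for a triple $(\alpha,\beta,v)$ of the list. Give the entry a *label* $\tau$ consisting of the set
$$C=(A\setminus T_\beta)+k$$
and the list with this $\alpha$ and this $v$ erased. For $k\in T_\beta(v)$, exchange the roles of $\alpha$ and $\beta$. In both cases $C\setminus A=\{k\}$, $|A\setminus C|\le w$ and $|C|\ge t+1-w$.

Let $f_k(\tau)$ count the entries of column $k$ with label $\tau$. Give each label $\max_kf_k(\tau)$ integers of its own, and use them without repetition in a column. The array is admissible by Lemma 1.

*Step 2: each label is used almost equally in its columns.* Fix a possible label $\tau$, say with $\alpha$ erased, and condition on the $2r-1$ tables it names. Let $\Phi$ be the set of columns frozen by its $r-1$ complete triples. We may assume that $\tau$ occurs with positive conditional probability. Then $C$ avoids $\Phi\cup T_\beta$. Put
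$$Y=[n]\setminus(C\cup\Phi\cup T_\beta),\qquad q'=(|Y|/n)^z,\qquad d=|T_\beta\cap\Phi|.$$
Since $|Y|=(1-\mu+o(1))n$, we have $bq'\ge1$.

The vectors $v$ with $T_\beta(v)\cap\Phi=\emptyset$ form a nonempty product $V=V_1\times\dots\times V_\ell$. At most $d$ of its factors differ from $[b]$. Given $v\in V$ and $k\in C$, the number of choices for $A$ is
$$\nu=\binom{w-d-s}{t+1-|C|},$$
which depends on neither $v$ nor $k$. Thus $f_k(\tau)=\nu\sum_\alpha\xi_{\alpha,k}$, where $\alpha$ runs over the $U-2r+1$ unused indices and
$$\xi_{\alpha,k}=1\{T_\alpha\cap T_\beta=\emptyset\}\cdot\#\{v\in V:\ k\in T_\alpha(v)\subseteq Y+k\}.$$
For fixed $k$ these variables are independent and identically distributed. By symmetry their law is the same for every $k\in C$. Write $\xi$ for one of them.

Since $w^2=o(n)$,
$$\mathbb E\xi=(1+o(1))\,|V|\,\frac sn\Big(\frac{|Y|}n\Big)^{s-1}\ge\frac{|V|\,q'^{\,\ell}}n.$$
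If $v$ and $v'$ differ in $a$ places, then $T_\alpha(v)\cup T_\alpha(v')$ lies in $Y+k$ with probability at most $2q'^{\,\ell+a}$. Hence
$$\mathbb E\xi^2\le2|V|\,q'^{\,\ell}\prod_i\big(1+|V_i|q'\big),$$
and so
$$\frac{\mathbb E\xi^2}{(\mathbb E\xi)^2}\le2n^2\prod_i\Big(1+\frac1{|V_i|q'}\Big)\le2n^22^\ell b^d.$$

Let $\bar f$ be the common conditional mean of the $f_k(\tau)$ for $k\in C$. Still conditionally,
$$\mathbb E\max_kf_k(\tau)\le\bar f+\Big(\sum_{k\in C}\operatorname{Var}f_k(\tau)\Big)^{1/2}\le\bar f\Big(1+\sqrt{4n^32^\ell b^d/U}\Big)\le\bar f\Big(1+\frac{b^d}{n2^\ell}\Big).\tag{13}$$

*Step 3: the rate.* In (13), $\bar f$ is the expected number of entries with label $\tau$, divided by $|C|$. Summing over labels, the expected number of integers assigned to labels is at most
$$\frac1{t+1-w}\ \mathbb E\sum_{\text{frozen entries}}\Big(1+\frac{b^d}{n2^\ell}\Big).$$

To estimate this sum, fix $A$, a list and one of its triples. Condition on the event that they define a row, and on everything except the cells of $T_\beta$ outside $T_\beta(v)$. The elements of those cells form a uniform sample without replacement from $[n]\setminus(T_\alpha\cup T_\beta(v))$. Each successive element lies in $\Phi$ with conditional probability at most $3rs/n$. Therefore
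$$\mathbb Eb^d\le(1+3brs/n)^w\le2^\ell.$$
The same holds with $\alpha$ and $\beta$ exchanged.

Every row has $2rs$ frozen entries. We conclude that $\mathbb ES\le\rho\,\mathbb EF$, where
$$\rho=\frac{n-t-2rs}{t+1}+\frac{2rs(1+1/n)}{t+1-w}=R_0+O(rsw/n^2)=R_0+O(\gamma\theta/n).$$
Since $\mathbb EF>0$, some choice of tables has $F>0$ and $S\le\rho F$. Fix such a choice.

*Step 4: the number of star sets.* There are at most $(U^2b^\ell)^r$ lists. Each allows at most $\binom{n-2rs}t\le\binom ntq^{2\ell r}$ sets $A$. As $bq^2\le3q$, the number of distinct star sets is at most
$$\binom nt(3\cdot10^8q)^{\ell r}\le\binom nte^{-\ell r}.$$

Count the rows, integers and entries according to their sets $A$ and $C$. This gives a weighted array of width $w$ and rate at most $\rho$. Lemma 3 yields a uniform array satisfying (2) with at most $\binom nt\exp(-\ell r+O(\ln^2n))$ rows. Finally, $\ell r=\Omega(\theta n/\ln n)$, which dominates $\ln^2n$ by (10). ∎

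### C. The third class

For larger $\theta$ it is better to use the "tribes" family of Ben-Or and Linial [11]. A finite graded poset has the *normalized matching property* if the uniform distributions on any two consecutive levels can be coupled so that the lower element always lies below the upper one.

**Lemma 4** ([12], [13]). If finitely many finite graded posets have the normalized matching property and log-concave level sizes, then their product has the normalized matching property.

**Theorem 5.** Under (10), $\sigma_K=\Omega(\theta n/\ln^2(1/\theta))$.

*Proof.* Let $w\ge3$ be the least integer with $w\mu^w\le\gamma\theta$. Then $w=\Theta(\ln(1/\theta))$ and $\mu^w=\Theta(\theta/w)$. Take $m=\lfloor n/w\rfloor$ disjoint blocks of size $w$, and let $\Delta_i$ be the family of block-free $i$-sets.

Put $x=1$ on $\Delta_t$ and $y=1$ on $\Delta_{t+1}$. Put $f(A,A+k)=1$ whenever $A\in\Delta_t$ and $A+k\in\Delta_{t+1}$. It remains to serve the pairs $(A,k)$ in which $k$ lies in a block $Q$ and $A\cap Q=Q-k$.

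Let $D_i$ count the block-free $(t-i)$-subsets of $[n]\setminus Q$. Each block column has $D_{w-1}$ remaining pairs. For a block-free set, each block forbids the addition of at most one element. Double counting therefore gives $tD_i\ge(n-t-w-m)D_{i+1}$. Hence
$$|\Delta_t|\ge\sum_{i<w}\binom{w-1}iD_i\ge D_{w-1}\Big(\frac{n-w-m}t\Big)^{w-1}\ge D_{w-1}\Big(\frac{1-2/w}\mu\Big)^{w-1}.$$
Thus $D_{w-1}/|\Delta_t|=O(\mu^w)$.

Fix $k\in Q$, and choose $C$ uniformly among the members of $\Delta_{t-w+2}$ that contain $k$. Given $C\cap Q$, the set $C\setminus Q$ is uniform on a level of rank at most $t-w+1$ in the poset of block-free subsets of $[n]\setminus Q$. This poset is a product of Boolean lattices and truncated Boolean lattices, so Lemma 4 applies. We can therefore extend $C\setminus Q$ to a uniformly distributed member $A'$ of size $t-w+1$.

The set $A=A'\cup(Q-k)$ is uniform among the $D_{w-1}$ sets still to be served in column $k$. It satisfies $C\setminus A=\{k\}$ and $|A\setminus C|=w-1$. Let $f(A,C)$ be $D_{w-1}$ times the probability of the pair $(A,C)$.

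By symmetry, every $C\in\Delta_{t-w+2}$ receives the same amount in each of its block columns. Let $y(C)$ be that amount. Each such $C$ has at least $t-2w+2$ block columns, so
$$\rho\le R_0+\frac{nD_{w-1}}{|\Delta_t|}\Big(\frac1{t-2w+2}-\frac1{t+1}\Big)=R_0+O(w\mu^w/n)=R_0+O(\gamma\theta/n).$$

By Lemma 3 and (9), there is a uniform array satisfying (2) with at most $\binom nt\exp(-m\mu^w+O(\ln^2n))$ rows. Here $m\mu^w=\Omega(\theta n/w^2)$, which dominates $\ln^2n$ by (10). ∎

Theorems 1–5 together prove (1).

## VI. Comparisons with Previously Known Results

### A. Comparison 1: conjugation

Theorem 7(3) of [3] transposes a PDA under the hypothesis that all rows have equally many stars. This means that every packet is stored by the same number of users. Without the hypothesis, a PDA with the transposed parameters need not exist, even approximately.

**Corollary 1.** Fix $\mu$ and a sufficiently small $\theta>0$. There is $\delta=\delta(\mu,\theta)>0$ such that, for all large $n$ with $\mu n$ an integer, some $(n,F,\mu F,S)$ PDA of gain at least $t+1-\theta$ has the following properties.

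1. Every uniform PDA with $n$ users and no larger rate has at least $F^{1+\delta}$ packets.
2. Every $(K,n,t,S')$ PDA with no smaller gain has $K\ge F^{1+\delta}$.

*Proof.* Take a PDA attaining $F^*(n,\theta)$. By Theorems 2 and 3, $\sigma_F-\sigma_K=\Omega(\theta n)$ once $\ln(1/\theta)$ is large enough. Since $F^*\le2^n$, it follows that $K^*\ge(F^*)^{1+\delta}$. Both statements now follow from the definition of $K^*$. ∎

### B. Comparison 2: the recursive lower bound

For a $(K,n,t,S)$ PDA, Theorem 5 of [3] bounds $S$ from below by a sum of $n-t$ nested ceilings. Without the ceilings the sum is $KR_0$, and the ceilings add less than $n^2$. The true excess can be exponentially larger.

**Corollary 2.** Fix a sufficiently small $\kappa>0$. For $n$ large in terms of $\mu$ and $\kappa$, every $(K,n,t,S)$ PDA with $K\le\binom nte^{-\kappa n}$ satisfies
$$S\ge KR_0+\Omega\big(\kappa\ln(1/\kappa)\,K/n\big).$$

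*Proof.* Put $\theta=\gamma\kappa\ln(1/\kappa)$, with $\gamma$ a small constant. Theorem 2 gives $\sigma_K<\kappa n$, so the gain is less than $t+1-\theta$. Hence (2) fails for the transposed array. ∎

### C. Comparison 3: Pareto-optimal arrays near $\mathbf P_1$

The array $\mathbf P_1$ has $n-t$ integers in each column, $t+1$ integers in each row, and $S=n$. Now let the average number of integers per row be $t+1-\theta$.

**Corollary 3.** Let $d=n-t$. Let $K>n$ and $F$ be positive integers with $Kd/F=t+1-\theta$, where $2/n\le\theta<1$.

1. Every $(K,F,F-d,S)$ PDA has $S\ge n$, and one with $S=n$ is Pareto-optimal.
2. No such PDA with $S=n$ exists if $K<K^*(n,\theta)$.
3. Such a PDA with $S=n$ exists if $K\ge n^2K^*(n,\theta/2)$.

*Proof.* The first part is the argument of [3]. Some row has at least $t+1$ integers. The other $d-1$ integers in the column of one of them differ from all of these, so $S\ge n$. For the same $K$ and memory ratio, this argument shows that a PDA with $F'$ rows has rate at least $d/F+t/F'$. That bound is strictly decreasing in $F'$, so a PDA attaining it is Pareto-optimal.

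By Lemma 2, and by adding rows of stars if necessary, a PDA with $S=n$ exists exactly when there is a $(K,n,t,S')$ PDA with $S'\le F$. The latter has gain at least $t+1-\theta$, which proves the second part.

For the third part, put $K_0=K^*(n,\theta/2)$. Place $\lceil K/K_0\rceil$ copies of a PDA attaining $K_0$ side by side, with disjoint sets of integers, and delete the surplus columns. Then
$$S'\le\frac{(K+K_0)d}{t+1-\theta/2}\le\frac{Kd}{t+1-\theta}=F,$$
because $K\theta/2\ge nK_0$. ∎

**Remark 1.** Let $\theta=n^{-\alpha+o(1)}$ for a fixed $0<\alpha<1$. Theorems 2 and 4 place both thresholds in Corollary 3 at $\binom nt\exp(-\Theta(\theta n/\ln n))$, with constants depending on $\mu$ and $\alpha$. In this range, the number of users needed to attain the bound that proves $\mathbf P_1$ optimal is determined up to the constant in the exponent.

## VII. Conclusion

We studied the tradeoff near the three Pareto-optimal arrays of [3], for fixed $\mu$, large $n$ and a loss $\theta$ in the range (10). The logarithmic saving is $\Theta(\theta n)$ at the MN PDA. At its conjugates the saving is $O(\theta n/\ln(1/\theta))$, and this order is attained for polynomially small $\theta$. For small fixed $\theta$, storing all packets equally often therefore costs an exponential factor in the packet number. The results are asymptotic, and the constants have not been optimized.

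The exact order of $\sigma_K$ for fixed $\theta$ remains open. It would be interesting to know whether the lower bound on $\sigma_K$ in (1) is tight throughout (10), and whether the separation persists for delivery schemes that are not described by PDAs.
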